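# Recognizing Rapid Mixing for Independent Sets Is NP-Hard Above the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling from the past decides for itself when to stop. This suggests that one might sample exactly from the hard core gas model on any graph where the underlying Markov chain happens to be fast. We show that, under standard complexity assumptions, this hope ends at the tree uniqueness threshold $\lambda_c(\Delta)$.

For every fixed $\Delta\ge3$ and $\lambda>\lambda_c(\Delta)$, it is NP-hard to distinguish $n$ node graphs of degree at most $\Delta$ on which the chain of Dyer and Greenhill (or Glauber dynamics) mixes in $O(n\log n)$ steps from those on which it needs $e^{\Omega(n)}$ steps. Hence, if $NP\ne RP$ and $\lambda$ is rational, a sampler that is exact on all graphs of degree at most $\Delta$ and takes expected time polynomial in $n$ and the mixing time exists if and only if $\lambda\le\lambda_c(\Delta)$.

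Above the threshold it is also NP-hard, for each fixed $0<\delta<1/2$, to distinguish graphs on which the standard complete coupling coalesces in expected time at most $\exp(n^\delta)$ from graphs with mixing time at least $\exp(n^{1-\delta})$.

## 1 Introduction

Let $G$ be a graph with $n$ nodes and degree at most $\Delta$. The hard core gas model with fugacity $\lambda>0$ is the distribution $\pi(x)\propto\lambda^{|x|}$ on the independent sets $x$ of $G$. It is usually sampled with a Markov chain. The mixing time $\tau(\epsilon)$ is the number of steps after which the chain is within total variation distance $\epsilon$ of $\pi$ from every start. We write $\tau=\tau(1/4)$.

Dyer and Greenhill [11] gave a chain with insertions, deletions and swaps that mixes rapidly when $\lambda\le2/(\Delta-2)$. Huber [17] built a bounding chain for it (see also [15]). This gives exact samples over the same range through the coupling from the past (CFTP) protocol of Propp and Wilson [22]. Huber stressed that such an algorithm carries its own stopping rule, so it may be useful where no mixing bound has been proved.

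The ideal version would finish soon after the chain has mixed, whatever the graph. Call a sampler *self-stopping* if, on every graph of degree at most $\Delta$, it returns an exact sample in expected time polynomial in $n$ and $\tau$. It is not told $\tau$. On bipartite graphs the chain is monotone, and CFTP achieves this for every $\lambda$ [22].

For general graphs the relevant value is
$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}.$$
Glauber dynamics mixes in $O(n\log n)$ steps below $\lambda_c$ [9], and in polynomially many steps at $\lambda_c$ [7]. Göbel, Liu, Manurangsi and Pappik [14] turn a *known* mixing bound into an exact sampler. Liu, Wang, Yin and Zhou [19] sample exactly in linear expected time below $\lambda_c$.

Above $\lambda_c$, sampling is NP-hard in the worst case [26, 27, 13]. This does not rule out a self-stopping sampler, which may take exponential time when the chain is slow. Many graphs do mix rapidly above $\lambda_c$, including random regular graphs of large degree [6].

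The closest earlier work is that of Bhatnagar, Bogdanov and Mossel [4], who proved that estimating the mixing time is hard when the transition rule is an arbitrary circuit. In their coNP-hardness proof, the rule evaluates a whole formula at each step and lingers at satisfying assignments. Here the rule is fixed and local, and only the graph is at our disposal.

Our results hold for the Dyer and Greenhill chain and for Glauber dynamics.

**Theorem 1** *Fix $\Delta\ge3$ and $\lambda>\lambda_c(\Delta)$. There are constants $C,c>0$ and a deterministic polynomial time map from 3CNF formulas $\varphi$ to graphs of degree at most $\Delta$ such that*

- *if $\varphi$ is unsatisfiable, then $\tau(\epsilon)\le Cn\ln(n/\epsilon)$ for all $\epsilon\le1/4$;*
- *if $\varphi$ is satisfiable, then $\tau\ge e^{cn}$.*

For Glauber dynamics these are the two extremes, since its mixing time on bounded degree graphs is always $\Omega(n\log n)$ [16] and $e^{O(n)}$. The theorem also limits methods of proof. Unless $NP=coNP$, no system of short, efficiently checkable certificates can establish even $\tau<e^{cn}$ for all the graphs in the first case.

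**Corollary 1** *Fix $\Delta\ge3$ and a rational $\lambda>0$, and suppose $NP\ne RP$. A self-stopping sampler exists if and only if $\lambda\le\lambda_c(\Delta)$. Above $\lambda_c(\Delta)$ none exists even if total variation error $1/4$ is allowed.*

A bounding chain has a more modest goal. It tries to notice when a particular coupling has brought all starting states together. Let $T$ be the expected number of steps until this happens under the complete coupling of Section 2, which is the one used in [17]. We always have $\tau\le\lceil4T\rceil$.

**Theorem 2** *Fix $\Delta\ge3$, $\lambda>\lambda_c(\Delta)$ and $0<\delta<1/2$. There is a deterministic polynomial time map from 3CNF formulas $\varphi$ to graphs of degree at most $\Delta$ such that $T\le\exp(n^\delta)$ if $\varphi$ is unsatisfiable, and $\tau\ge\exp(n^{1-\delta})$ if $\varphi$ is satisfiable.*

The fast case here is subexponential rather than polynomial, so its corollary needs a stronger assumption.

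**Corollary 2** *Fix $\Delta\ge3$ and a rational $\lambda>\lambda_c(\Delta)$. Suppose that for some $a>0$, 3SAT has no randomized algorithm running in time $O(\exp(|\varphi|^a))$. Then neither of the following exists for graphs of degree at most $\Delta$:*

1. *an exact sampler with expected running time polynomial in $n$ and $T$;*
2. *a test that examines $t$ steps of the complete coupling in time polynomial in $n$ and $t$, never reports coalescence falsely, and reports it with probability at least $1/2$ once $t$ exceeds a fixed polynomial in $n$ and $T$.*

The reduction lets each variable of a constraint system be switched off, and switching it on pays only if it satisfies many constraints. When $\varphi$ is unsatisfiable, every configuration can then be eroded: a constant fraction of its active variables would lower the energy by switching off. Our main tool, Theorem 4, turns such erosion into a logarithmic Sobolev inequality whose constant does not depend on $n$.

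We identify an independent set with a coloring in which its nodes have color 1 and the rest have color 0. From now on $\Delta\ge3$ and $\lambda>\lambda_c(\Delta)$ are fixed, and all constants may depend on them.

## 2 Coupling From the Past

Fix a rational $p\in[0,1]$. The choice $p=1/4$ below gives the chain of Dyer and Greenhill, and $p=0$ gives Glauber dynamics.

**Chain Step**

> **Choose** a node $v$ and a number $U\in[0,1]$ uniformly at random
>
> **If** $U>\lambda/(1+\lambda)$, **set** $X(v)=0$
>
> **Else if** $v$ has no neighbor colored 1, **set** $X(v)=1$
>
> **Else if** $v$ has exactly one neighbor $w$ colored 1 and $U\le p\lambda/(1+\lambda)$, **set** $X(v)=1$, $X(w)=0$

The chain is reversible with respect to $\pi$, and it stays put with probability at least $\min(1,\lambda)/(1+\lambda)$.

Using the same *update* $(v,U)$ for all states gives a random map $f_t$ at each time $t$. This is the *complete coupling*. Let $F_t=f_t\circ\cdots\circ f_1$. The coupling has *coalesced* when $F_t$ is constant, and $T$ is the expected first time at which this occurs. CFTP composes the maps in the opposite order, which does not change the law of this time.

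### 2.1 Bipartite Subgraphs

The updates of $G$ also drive a chain on any induced subgraph $G'$, which ignores updates at nodes outside $G'$. Suppose $G'$ is bipartite, with sides called even and odd. Write $x'\preceq x$ if $x'\le x$ on the even nodes of $G'$ and $x'\ge x$ on its odd nodes.

**Lemma 1** *Suppose no even node of $G'$ has a neighbor outside $G'$. If $x'$ is a state of $G'$, $x$ is a state of $G$, and $x'\preceq x$, then the same holds after any common update.*

**Proof.** An update outside $G'$ can affect $G'$ only by removing an odd node from $x$. A deletion in $G'$ gives $v$ color 0 in both states. Both preserve the order.

Consider an attempt to insert an even node $v$. Its neighbors colored 1 in $x$ are among those colored 1 in $x'$. If the attempt succeeds in $x'$, it therefore succeeds in $x$, and the states then agree on $v$ and its neighbors. If it fails in $x'$, then $x'$ is unchanged and $x$ can only move up. For odd $v$, exchange the roles of $x$ and $x'$, and of up and down. $\square$

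Taking $G'=G$ shows that the complete coupling is monotone on bipartite graphs.

## 3 The Construction

### 3.1 The Energy

Let $s=10^{-4}$. We use explicit $d_0$-regular expanders whose nontrivial normalized eigenvalues are at most $s$ in absolute value. For a suitable constant $d_0\ge3$, they can be built in polynomial time in all large sizes [1].

A *constraint graph* is a multigraph with a set of allowed pairs in $\Sigma^2$ on each edge, where $\Sigma$ is a finite alphabet.

**Lemma 2** *There are fixed $d$ and $\Sigma$, and a polynomial time map from formulas $\varphi$ to $d$-regular bipartite constraint graphs with $N$ vertices on each side, with the following properties.*

1. *If $\varphi$ is satisfiable, some assignment satisfies all $dN$ edges.*
2. *If $\varphi$ is unsatisfiable, or if $|S|\le N/50$, then every assignment to a vertex set $S$ satisfies at most $d|S|/100$ edges inside $S$.*

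*We may take $N$ larger than any given constant.*

**Proof.** The PCP theorem and parallel repetition, applied to formulas in which each variable occurs five times [2, 23, 12], give a biregular bipartite constraint graph with constant degrees $d_L,d_R$ and constant alphabet. All its edges can be satisfied if $\varphi$ is satisfiable, and at most a fraction $s$ otherwise. Disjoint copies make it as large as we like.

Replace each left vertex by $d_L$ copies, each right vertex by $d_R$ copies, and each edge by all edges between the copies of its ends. The graph is now regular, with $N$ vertices on each side. Choosing a random copy of each vertex shows that the bound $s$ persists.

The last step is a form of Moshkovitz's fortification [21]. Put an expander on the left side, and let a left vertex $u'$ hold one value for each of its $d_0$ expander neighbors $u$. For each such $u$ and each old edge $uv$, create an edge $u'v$ that tests the old constraint on the value that $u'$ holds for $u$. Discard the old edges. The new graph is regular, and property 1 holds. Letting each $u$ take the value held for it by a random expander neighbor shows again that the bound $s$ persists.

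The new normalized biadjacency matrix is the product of the expander's transition matrix and a doubly stochastic matrix. Its second singular value is therefore at most $s$. By the expander mixing lemma, a set of size $|S|=2\alpha N$ contains at most $(\alpha^2+s\alpha)dN$ edges. This proves property 2 when $\alpha\le1/100$. If $\alpha>1/100$ and $\varphi$ is unsatisfiable, at most $sdN\le d|S|/100$ edges are satisfied. $\square$

Create a *site* $i=(v,a)$ for each vertex $v$ and each $a\in\Sigma$. There are $m=2N|\Sigma|$ sites. For $y\in\{0,1\}^m$ define
$$H(y)=2\sum_i y_i+8|\Sigma|\sum_v\sum_{a<a'}y_{v,a}y_{v,a'}-\frac8d\sum_{uv}\ \sum_{(a,b)\text{ allowed on }uv}y_{u,a}y_{v,b}.\tag{1}$$
Each site interacts with at most $(d+1)|\Sigma|$ others. Call $i$ *active* if $y_i=1$. Let $|y|$ count the active sites, and let $y^i$ be $y$ with site $i$ reset to 0.

The next lemma is in the spirit of the bit flipping decoder of Sipser and Spielman [25].

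**Lemma 3** *If $\varphi$ is satisfiable, some $y^*$ has $H(y^*)=-4N$. If $\varphi$ is unsatisfiable, or if $|y|\le N/50$, then at least $|y|/19$ active sites satisfy $H(y)-H(y^i)\ge1$, and $H(y)\ge|y|$.*

**Proof.** The indicator of a satisfying assignment has energy $4N-8N$.

For the second claim, let $L$ count the active sites with $H(y)-H(y^i)\ge1$. Let $s_i\le d|\Sigma|$ be the number of nonzero terms containing $i$ in the last sum of (1). Let $S$ be the set of vertices with exactly one active site, and let $z$ count the active sites at other vertices.

Each of those $z$ sites has $H(y)-H(y^i)\ge2$, so $L\ge z$. By Lemma 2, the sum of $s_i$ over the active sites at $S$ is at most $d|S|/50+dz$. So at most $|S|/2+8z$ of them have $s_i>d/8$, and the rest are counted by $L$. Thus $L\ge|S|/2-8z$, which gives $|y|=|S|+z\le19L$. Resetting such sites one at a time shows that $H(y)\ge|y|$. $\square$

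### 3.2 Gadgets and Networks

We realize $H$ with the phase gadgets introduced by Sly [26]. Given $0<q^-<q^+<1$, let $q_0=\frac12\min(q^-,1-q^+)$.

For $\theta\le q_0$, a *$(k,\xi,\theta)$-gadget* is a bipartite graph of degree at most $\Delta$. It has $k$ even and $k$ odd *terminals*, which are nodes of degree at most $\Delta-1$. Each of its independent sets is assigned a *phase* $Y\in\{0,1\}$. Under the hard core law of the gadget we require the following.

- Each phase has probability at least $1/3$.
- Given $Y=y$, each coloring $t$ of the terminals has probability between $(1-\xi)Q^y(t)$ and $(1+\xi)Q^y(t)$, where $Q^y$ is a product measure.
- Under $Q^1$, even terminals have marginals within $\theta$ of $q^+$, and odd terminals within $\theta$ of $q^-$. Under $Q^0$ these roles are reversed.

We use the following consequence of the work of Sly and Sun [27]. This form is due to Cai et al. [5, Definitions 6 and 7 and Lemma 9], who apply it to the hard core model in their Corollary 3.

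**Theorem 3** *For $\Delta\ge3$ and $\lambda>\lambda_c(\Delta)$ there are $0<q^-<q^+<1$ such that a $(k,\xi,0)$-gadget exists for all $k\ge1$ and $\xi>0$.*

Let $\Gamma$ be a graph whose vertices we call sites. A *network* on $\Gamma$ has a $(k,\xi,\theta)$-gadget at each site. Each terminal is left alone, deleted, or joined by an edge (a *bridge*) to one terminal at an adjacent site. The resulting graph has degree at most $\Delta$.

We regard deleted terminals as colored 0. Then $\pi$ is the product of the gadget laws, conditioned on the constraints at the bridges and deleted terminals. Each state has a vector $Y$ of phases. Define the *phase weight*
$$W(y)=\prod_iP(Y_i=y_i)\prod_{\text{bridges }uv}(1-q_uq_v)\prod_{\text{deleted }u}(1-q_u).\tag{2}$$
Here $P$ refers to an isolated gadget, and $q_u$ is the marginal of a terminal $u$ at site $i$ under $Q^{y_i}$. If there are $m$ sites, then
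$$\frac{\pi(Y=y)}{\pi(Y=y')}\le\Big(\frac{1+\xi}{1-\xi}\Big)^m\frac{W(y)}{W(y')}.\tag{3}$$

Put
$$e^\kappa=\frac{(1-q^+q^-)^2}{(1-(q^+)^2)(1-(q^-)^2)},\qquad e^h=\frac{1-q^-}{1-q^+}.$$
Then $\kappa>0$. Also $h\ge\kappa$, because both $(1-q^-)(1+q^+)$ and $1-(q^-)^2$ are at least $1-q^+q^-$. When $\theta=0$, the following operations multiply $W$ by the stated factors, up to constants.

- An *attracting link* between $i$ and $j$ is an even-odd bridge together with an odd-even bridge. It gives $\exp(-\kappa\mathbf 1[y_i\ne y_j])$.
- A *repelling link* is an even-even bridge together with an odd-odd bridge. It gives $\exp(\kappa\mathbf 1[y_i\ne y_j])$.
- Deleting an even terminal at $i$ gives $e^{-hy_i}$, and deleting an odd one gives $e^{hy_i}$.

## 4 Analysis

### 4.1 Erosion

Let $\Gamma$ have degree at most $D$. Give each site a finite set of labels, one of which is called 0. A *label system* is a weight $w(\ell)\ge0$ on labelings that is a product of factors on the sites and edges of $\Gamma$, normalized so that $w(0)=1$. Let $\mu$ be the probability measure proportional to $w$.

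The *support* of $\ell$ is its set of nonzero sites, and $|\ell|$ is the size of the support. As before, $\ell^i$ is $\ell$ with site $i$ reset to 0. Note that $w$ is multiplicative over the connected components of the support.

Fix numbers $\rho_i(a)\ge0$ with $\sum_{a\ne0}\rho_i(a)\le\eta$ for every site $i$. A site $i$ of the support is *loose* if $w(\ell)\le\rho_i(\ell_i)w(\ell^i)$. The system is *$(c,\eta)$-erodible* if the $\rho_i$ can be chosen so that every $\ell$ of positive weight has at least $c|\ell|$ loose sites. Resetting loose sites one at a time then shows that, for every set $S$,
$$\sum_{\ell\text{ with support }S}w(\ell)\le\eta^{|S|}.\tag{4}$$

Write $\operatorname{Ent}(F)=E[F\ln F]-E[F]\ln E[F]$.

**Theorem 4** *For every $D\ge2$ and $0<c\le1$ there is $\eta_0(D,c)\in(0,1)$ with the following property. Suppose a label system is $(c,\eta_0)$-erodible, and $w(\ell)\ge e^{-A|\ell|}$ whenever $w(\ell)>0$, where $A\ge0$. Then for all $g\ge0$,*
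$$\operatorname{Ent}_\mu(g^2)\le\frac{16e}{c}(A+D+3)\sum_\ell\mu(\ell)\sum_{i\text{ loose in }\ell}\big(g(\ell)-g(\ell^i)\big)^2.$$

Chen et al. [8] proved fast mixing, under hypotheses like (4), for a chain that adds and removes whole components. They deduced polynomial bounds for single site dynamics restricted to components of logarithmic size. We must allow components of every size, and erosion is what makes this possible. Our first step uses the martingale method of Lu and Yau [20].

**Proof.** Rothaus's inequality [24] states that $\operatorname{Ent}((F+a)^2)\le\operatorname{Ent}(F^2)+2E[F^2]$ for every constant $a$. Let $g$ take values $g_0,g_1,\dots$ with positive probabilities $p_0,p_1,\dots$, and apply the inequality to $F=g-g_0$. Since $p_rF_r^2\le E[F^2]$, we get
$$\operatorname{Ent}(g^2)\le\sum_{r\ne0}p_r\big(2+\ln(1/p_r)\big)(g_r-g_0)^2.\tag{5}$$

A *polymer* is a labeling $\gamma$ of positive weight with nonempty connected support. We write $i\in\gamma$ for sites of its support, and $\bar\gamma$ for the support together with its neighbors. Define the symmetric matrix
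$$\Psi_{ij}=2\sum_{\gamma:\ i,j\in\bar\gamma}w(\gamma)|\bar\gamma|^2.$$
At most $(eD)^u$ connected sets of size $u$ contain a given site. By (4), the row sums of $\Psi$ are therefore at most $1/2$ when $\eta_0$ is small. We also require $\eta_0\le c/(4e(D+1))$.

*Step 1: removing whole polymers.* Let $\nabla_\gamma(\ell)=(g(\ell)-g(\ell-\gamma))^2$ if $\gamma$ is a component of $\ell$, and let it be 0 otherwise. We claim that
$$\operatorname{Ent}_\mu(g^2)\le4(A+D+3)\sum_\gamma|\gamma|\,E[\nabla_\gamma].\tag{6}$$

Let $Z_\Lambda$ be the total weight of the labelings supported in $\Lambda$, and let $\mu_\Lambda$ be the corresponding law. Then
$$Z_\Lambda\le\Big(1+\sum_{\gamma\ni j}w(\gamma)\Big)Z_{\Lambda\setminus j}\le2Z_{\Lambda\setminus j}.$$

Reveal $\ell$ in stages. At the start of a stage we know a union $\sigma$ of components, and the rest has law $\mu_\Lambda$, where $\Lambda$ is the unexplored set. Take the first site $i$ of $\Lambda$ and reveal its component. Either $\ell_i=0$, and $\Lambda$ becomes $\Lambda\setminus i$, or we find a polymer $\gamma\ni i$, and $\Lambda$ becomes $\Lambda\setminus\bar\gamma$. The latter outcome has probability
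$$w(\gamma)Z_{\Lambda\setminus\bar\gamma}/Z_\Lambda\ge e^{-(A+D+1)|\gamma|}.$$

Fix a stage. Let $e_\gamma$ be the conditional expectation of $\nabla_\gamma$ at its start, and put $e_j=\sum_{\gamma\ni j}e_\gamma$. For $j\in\Lambda'\subseteq\Lambda$ and a polymer $\gamma\ni j$ supported in $\Lambda'$, define
$$\hat g(\Lambda')=\|g(\sigma+\cdot)\|_{L^2(\mu_{\Lambda'})},\qquad \hat g_\gamma(\Lambda')=\|g(\sigma+\gamma+\cdot)\|_{L^2(\mu_{\Lambda'\setminus\bar\gamma})},$$
$$I_\gamma(\Lambda',j)=\frac{w(\gamma)Z_{\Lambda'\setminus\bar\gamma}}{Z_\Lambda}\big(\hat g_\gamma(\Lambda')-\hat g(\Lambda'\setminus j)\big)^2,$$
$$\alpha_j=\max_{j\in\Lambda'\subseteq\Lambda}\frac{Z_{\Lambda'}}{Z_\Lambda}\big(\hat g(\Lambda')-\hat g(\Lambda'\setminus j)\big)^2.$$
Set $\alpha_j=0$ for $j\notin\Lambda$.

Split the difference in $I_\gamma$ at the intermediate value $\hat g(\Lambda'\setminus\bar\gamma)$. Bound the first part by the triangle inequality in $L^2(\mu_{\Lambda'\setminus\bar\gamma})$. For the second part, remove the sites of $\bar\gamma$ from $\Lambda'\setminus j$ one at a time and use Cauchy–Schwarz. Every intermediate set has total weight at least $Z_{\Lambda'\setminus\bar\gamma}$, so
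$$I_\gamma(\Lambda',j)\le2e_\gamma+2w(\gamma)|\bar\gamma|\sum_{j'\in\bar\gamma}\alpha_{j'}.\tag{7}$$

Conditioning on the component of $j$ expresses $\hat g(\Lambda')^2$ as an average of $\hat g(\Lambda'\setminus j)^2$ and the values $\hat g_\gamma(\Lambda')^2$. By the triangle inequality again, $\alpha_j\le\max_{\Lambda'}\sum_{\gamma\ni j}I_\gamma(\Lambda',j)$. Writing $\mathbf e=(e_j)$, we see from (7) that $\alpha\le2\mathbf e+\Psi\alpha$. Hence $\alpha\le2\sum_{r\ge0}\Psi^r\mathbf e$.

By the chain rule, $\operatorname{Ent}_\mu(g^2)$ is the expected sum, over the stages, of the entropy of the next conditional expectation of $g^2$. By (5) and (7), the stage at $i$ contributes at most $A+D+3$ times
$$\sum_{\gamma\ni i}|\gamma|I_\gamma(\Lambda,i)\le2\sum_{\gamma\ni i}|\gamma|e_\gamma+2\sum_{r\ge1}(\Psi^r\mathbf e)_i.$$
Each component is revealed in exactly one stage, so the first terms have expected sum $2\sum_\gamma|\gamma|E[\nabla_\gamma]$. Each site starts at most one stage, and the columns of $\sum_{r\ge1}\Psi^r$ sum to at most 1. So the second terms have expected sum at most $2\sum_j\sum_{\gamma\ni j}E[\nabla_\gamma]$, which is the same quantity. This proves (6).

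*Step 2: removing one site at a time.* Let $\gamma$ be a component of $\ell$, and let $u=|\gamma|$. Erase $\gamma$ by repeatedly resetting a uniformly chosen loose site of what remains of it. By multiplicativity, these sites are also loose in the whole labeling. This gives a random path $\ell=\ell^{(0)},\dots,\ell^{(u)}=\ell-\gamma$. Cauchy–Schwarz gives
$$\nabla_\gamma(\ell)\le\sum_{r=0}^{u-1}2^{r+1}E\big(g(\ell^{(r)})-g(\ell^{(r+1)})\big)^2.$$

Insert this in $\sum_\gamma|\gamma|E[\nabla_\gamma]$. We bound the coefficient of $(g(\sigma)-g(\sigma^i))^2$, where $\sigma$ is now a fixed labeling with support $S_0$ and $i$ is loose in $\sigma$.

Suppose this move follows $r$ earlier resets, made at the set $S$. The support of $\gamma$ is then the component $K(S)$ of $i$ in $S_0\cup S$, and $S\subseteq K(S)$. The earlier resets were at loose sites, so the labelings $\ell$ that are possible for this $S$ have total probability at most $\eta_0^r\mu(\sigma)$. For each of them, the path resets $S$ and then $i$ with probability at most
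$$\frac{r!}{c^{r+1}u(u-1)\cdots(u-r)}\le\Big(\frac ec\Big)^{r+1}\frac{r!}{u^{r+1}}.$$
One power of $u$ cancels the factor $|\gamma|$. The coefficient is therefore at most
$$\mu(\sigma)\sum_{r\ge0}\Big(\frac{2e}c\Big)^{r+1}\eta_0^r\sum_S\frac{r!}{|K(S)|^r},$$
where $S$ runs over the sets of size $r$ that are disjoint from $S_0$ and satisfy $S\subseteq K(S)$.

We claim that the inner sum is at most $(D+1)^r$. This is clear for $r=0$. For $r\ge1$, order the sites outside $S_0$ at random. Consider the event that all of $S$ precedes all of the outer boundary of $K(S)$. These two sets have at most $(D+1)|K(S)|$ sites in all, so the event has probability at least $r!/((D+1)|K(S)|)^r$.

On this event, $K(S)$ is the component of $i$ in the union of $S_0$ with an initial segment of the order, and $S=K(S)\setminus S_0$. Initial segments are nested. So if the events for two sets both occur, the sets are nested, and having the same size they are equal. The events are thus disjoint, which proves the claim.

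The coefficient is now at most $(4e/c)\mu(\sigma)$, and the theorem follows from (6). $\square$

### 4.2 From Labels to Independent Sets

The phases of a network follow the weight $W$ only approximately. We absorb the error into extra labels. Let $\xi\le1/4$. In one gadget, the probability of phase $y$ and terminal coloring $t$ can be written as
$$P(Y=y)\,Q^y(t)\,\big[(1-2\xi)+\chi(y,t)\big],\qquad\xi\le\chi(y,t)\le3\xi.$$
Split this mass between a *clean* label $(y,*)$ and a *dirty* label $(y,t)$. Their total weights are
$$a(y,*)=(1-2\xi)P(Y=y),\qquad a(y,t)=P(Y=y)Q^y(t)\chi(y,t).$$
The label 0 is $(0,*)$. For a terminal $u$, let $q_u$ be its $Q^y$ marginal if its site is clean, and $t(u)$ if its site is dirty. The labels of the network then form a label system with
$$w(\ell)\propto\prod_ia(\ell_i)\prod_{\text{bridges }uv}(1-q_uq_v)\prod_{\text{deleted }u}(1-q_u).\tag{8}$$

Given $\ell\sim\mu$, we obtain an exact sample from $\pi$ as follows. Color the undeleted terminals independently with marginals $q_u$, conditioned on no bridge having both ends colored 1. Then fill in each gadget from its own law, conditioned on its phase and terminals. The coloring of a gadget depends only on the labels at its site and the adjacent sites.

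Fix $C_0\ge1$ such that $24q_0^{-2k}\le e^{C_0k}$ for all $k\ge1$.

**Lemma 4** *Let $\xi\le\eta e^{-C_0k}$ with $\eta\le1$. There are numbers $\rho(y,t)$, with sum at most $\eta$ at each site, for which every dirty site is loose. If $W$ is $(c,\eta)$-erodible, then (8) is $(c/(D+3),2\eta)$-erodible.*

**Proof.** We have $a(y,t)/a(0,*)\le12\xi Q^y(t)$. At most $2k$ other factors in (8) involve a given site. Each is at most 1, and is at least $q_0$ when the site is clean. So we may take $\rho(y,t)=12\xi q_0^{-2k}Q^y(t)$.

Now put $\rho(1,*)=\eta$. Suppose $\ell$ has phase vector $y$, with $z$ dirty sites and $L$ loose sites. Then $L\ge z$. A site that is loose for $W$ in $y$ is also loose in $\ell$ if it and its neighbors are clean. Hence $L\ge c(|\ell|-z)-(D+1)z$, and so $(D+3)L\ge c|\ell|$. $\square$

**Lemma 5** *For every $D\ge2$ and $0<c\le1$ there are $\eta_1(D,c)\in(0,1)$ and $C$ with the following property. Suppose a network on a graph of degree at most $D$ has a $(c,\eta_1)$-erodible phase weight. Suppose its gadgets have at most $M$ nodes and $\xi\le\eta_1e^{-C_0k}$. Then $\tau(\epsilon)\le e^{CM}n\ln(n/\epsilon)$ for all $\epsilon\le1/4$.*

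**Proof.** Take $\eta_1=\eta_0(D,c/(D+3))/2$, and increase $\xi$ to $\eta_1e^{-C_0k}$. By Lemma 4, Theorem 4 applies to (8), with $A=O(k)=O(M)$.

Generate the independent set $X$ from the labels using independent *seeds*. Use one seed for each bridge or untouched terminal and each possible value of the labels at its sites. Use one more for each site, phase and terminal coloring. A seed is the random outcome to be used if its situation arises. There are $e^{O(M)}$ seeds per site, and every possible value of a seed has probability at least $e^{-O(M)}$.

Let $B_i$ be the set of nodes in the gadgets at $i$ and its neighbors. Changing the label or a seed at $i$ changes $X$ only in $B_i$.

Let $f\ge0$. Entropy is subadditive over independent variables. Apply Theorem 4 to the labels and (5) to each seed. This gives
$$\operatorname{Ent}_\pi(f^2)\le e^{O(M)}\sum_i\sum_x\pi(x)\sum_{x'}\big(f(x)-f(x')\big)^2,$$
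where $x'$ runs over the independent sets that agree with $x$ outside $B_i$.

Join $x$ to $x'$ by deleting the nodes of $x$ in $B_i$ and then inserting those of $x'$. This path has length $O(M)$, and all its states have probability within a factor $e^{O(M)}$ of $\pi(x)$. For each $i$, a given move lies on at most $4^{|B_i|}$ such paths. Each node lies in at most $D+1$ of the sets $B_i$. Therefore
$$\operatorname{Ent}_\pi(f^2)\le e^{O(M)}\sum_x\pi(x)\sum_{v\in x}\big(f(x)-f(x\setminus v)\big)^2\le e^{O(M)}n\,\mathcal E(f,f),$$
where $\mathcal E$ is the Dirichlet form of the chain.

A reversible chain with $\operatorname{Ent}_\pi(f^2)\le\Lambda_0\,\mathcal E(f,f)$ and holding probability bounded below has
$$\tau(\epsilon)=O\big(\Lambda_0(\ln\ln(e/\pi_{\min})+\ln(1/\epsilon))\big)$$
by [10, Corollary 3.8]. Here $\ln(1/\pi_{\min})=O(n)$, and the lemma follows. $\square$

### 4.3 The Two Cases

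Let $\Gamma$ be the interaction graph of $H$, and let $D=(d+1)|\Sigma|$. Put $\eta_1=\eta_1(D,1/19)$ and $\xi_k=\eta_1e^{-C_0k}$.

Since $2y_iy_j=y_i+y_j-\mathbf 1[y_i\ne y_j]$, the energy is a linear combination of the terms $y_i$ and $\mathbf 1[y_i\ne y_j]$, with coefficients from a fixed finite set. For a large constant $\beta_0$, round the coefficients of $\beta_0H$ to multiples of $h$ and $\kappa$ respectively. Realize them by deletions and links. This uses at most a constant $k_0$ terminals of each parity per site, and deletes terminals of only one parity at each site.

For an integer $r\ge1$, repeat every link and deletion $r$ times, using a $(k,\xi_k,\theta_0)$-gadget with $k=rk_0$. Call this network $G_r(\varphi)$, and put $\beta=r\beta_0$. If the gadget has $M$ nodes, then $m\le n\le Mm$.

Suppose $y$ and $y'$ differ at one site. Then $\ln(W(y)/W(y'))$ differs from $-\beta(H(y)-H(y'))$ for three reasons. Rounding contributes $O(r)$, with a constant independent of $\beta_0$. The phase probabilities contribute at most $\ln2$. The terminal marginals contribute $O(\theta_0rk_0)$. Choose $\beta_0$ large, and then $\theta_0>0$ small, so that for all $r$
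$$\Big|\ln\frac{W(y)}{W(y')}+\beta\big(H(y)-H(y')\big)\Big|\le\frac\beta{2|\Sigma|}.\tag{9}$$
We also require $e^{-\beta_0/2}\le\eta_1$, $\beta_0\ge1200|\Sigma|$ and $N\ge200$.

**Lemma 6** *The network $G_r(\varphi)$ has the following properties, with $C$ independent of $r$ and of the gadget.*

1. *If $\varphi$ is unsatisfiable, then $\tau(\epsilon)\le e^{CM}n\ln(n/\epsilon)$ for $\epsilon\le1/4$, every state has $H(Y)\ge0$, and*
$$\pi(Y\ne0)\le\Big(\frac{1+\xi_k}{1-\xi_k}\Big)^m\big((1+e^{-\beta/2})^m-1\big).\tag{10}$$
2. *If $\varphi$ is satisfiable, then $\pi(H(Y)\ge0)\le e^{-m}$ and $\tau\ge e^m$.*

**Proof.** If $\varphi$ is unsatisfiable, Lemma 3 and (9) show that $H\ge0$ and that $W$ is $(1/19,e^{-\beta/2})$-erodible. Lemma 5 gives the mixing bound. Also $W(y)\le e^{-\beta|y|/2}W(0)$, so (3) gives (10).

Now let $\varphi$ be satisfiable. The first factor in (3) is at most $2^m$. If $H(y)\ge0$, at most $m$ applications of (9) give $W(y)/W(y^*)\le e^{-4\beta N+\beta N}$. Hence
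$$\pi(H(Y)\ge0)\le4^me^{-3\beta N}\le e^{-m}.$$

Let $\mathcal A$ be the set of states with $|Y|\le N/50$. By Lemma 3 we have $H(Y)\ge|Y|$ on $\mathcal A$, so $\pi(\mathcal A)\le1/2$. One step changes at most two phases, so $\mathcal A$ can be left only from its subset $\mathcal A'$ where $|Y|\ge N/100$. On $\mathcal A'$, (9) gives
$$W(Y)/W(0)\le e^{-\beta N/200}\le e^{-3m}.$$
Thus $\pi(\mathcal A')/\pi(\mathcal A)\le4^me^{-3m}$. The bottleneck bound [18, Chapter 7] gives $\tau\ge\pi(\mathcal A)/(4\pi(\mathcal A'))\ge e^m$. $\square$

Take $r=1$, with a fixed gadget supplied by Theorem 3. Then $M$ is a constant, and Lemma 6 completes the proof of Theorem 1.

For Corollary 1, the sampler for $\lambda\le\lambda_c$ comes from applying [14] to the mixing bounds of [9, 7]. Suppose that a self-stopping sampler with error $1/4$ existed above $\lambda_c$. Run it on $G_1(\varphi)$ for ten times the expected time that it is allowed in the unsatisfiable case. Answer "unsatisfiable" if it returns a state with $H(Y)\ge0$.

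This answer has probability at least $9/10$ when $\varphi$ is unsatisfiable, and at most $1/4+e^{-m}$ otherwise. So $NP\subseteq BPP$, which implies $NP=RP$. This proves Corollary 1.

## 5 Analysis of the Complete Coupling

Rapid mixing does not by itself show that the complete coupling coalesces. We will use large bipartite gadgets whose terminals are far apart, so that Lemma 1 applies in a wide region around every node.

Fix $\delta$, and take $m$ large. Put
$$r=\lceil20\ln m\rceil,\qquad k=rk_0,\qquad J=2\lceil m^{\delta/2}\rceil,\qquad R=\Big\lfloor\frac{\ln J}{20\ln d_0}\Big\rfloor.$$
Note that $\xi_k\le m^{-20}$.

### 5.1 A Large Gadget

Let $\Xi$ be the bipartite double cover of an expander on $J/2$ vertices. By the expander mixing lemma, the average degree inside a set $S$ of its sites is at most $(|S|/J+s)d_0$. This has two consequences.

- If $|S|\le J/2$, at least $|S|$ edges leave $S$.
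- If $|S|\le J/8$, at least half the sites of $S$ have at most $d_0/3$ neighbors in $S$. Removing such a site lowers the number of edges leaving $S$ by at least 1.

Let $\eta>0$ be a small constant, chosen below. Take an integer $b$ with $2e^{-b\kappa}\le\eta$, and put $k_1=d_0b+1$. Fix a $(k_1,\eta e^{-C_0k_1},0)$-gadget. Its *mirror image* is the same graph with even and odd interchanged and with phase $1-Y$. This is again a gadget.

Place copies of the gadget on one side of $\Xi$, and mirror images on the other. Put $b$ attracting links on each edge, choosing terminals so that the wiring is preserved when the two sides of $\Xi$ are exchanged. This network is the *large gadget*.

The large gadget is bipartite and has $O(J)$ nodes. Each copy has one spare terminal of each parity. Exchanging the sides of $\Xi$ gives an automorphism that reverses all parities and all phases. Give the large gadget phase 1 if more than $J/2$ copies have phase 1, and phase 0 otherwise.

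Greedily choose $2k$ sites of $\Xi$ at mutual distance at least $10R$, and call them *ports*. This is possible because a ball of radius $10R$ has $O(\sqrt J)$ sites. The terminals of the large gadget are the spare even terminals at $k$ of the ports and the spare odd terminals at the other $k$.

For $U\subseteq\Xi$, let $G_U$ consist of the copies in $U$, after deleting every even terminal that was bridged to a site outside $U$. No even node of $G_U$ has a neighbor in the rest of the large gadget.

We use only $U=\Xi$ and sets with $|U|\le J/8$. Let $\pi_U$ be the hard core law on $G_U$, conditioned on at most $J/2$ copies having phase 1. The conditioning matters only for $U=\Xi$.

Since $h\ge\kappa$, a deleted terminal favors phase 0 at least as strongly as a link to a site in phase 0. So the phase weight of $G_U$ is $(1/2,\eta)$-erodible when $|U|\le J/8$. In both cases, $W(y)\le\eta^{|y|}W(0)$ for $|y|\le J/2$.

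Resetting the dirty sites first, by Lemma 4, we obtain (4) with $2\eta$ in place of $\eta$ for the labelings allowed under $\pi_U$. Removing components keeps a labeling allowed. Hence, under $\pi_U$,
$$P(S\text{ is a union of components of the support})\le(2\eta)^{|S|}.\tag{11}$$

Let $B(j)$ be the ball of radius $R$ about $j$ in $\Xi$. Put $\vartheta=2ed_0\sqrt{2\eta}$, which we take to be at most $1/2$, and
$$\omega=4(2k+1)(d_0+1)\vartheta^R+2^{-J}.$$
The next proof uses the disagreement argument of van den Berg [3].

**Lemma 7** *Take at most $2k+1$ sites $j$, at mutual distance at least $2R+2$, with each $B(j)\subseteq U$. Under $\pi_U$, the joint law of the colorings of their copies is within total variation distance $\omega$ of the product of their laws under the $\pi_{B(j)}$.*

**Proof.** Let $B$ be the union of the balls. Then $|B|\le J/8$, and $\pi_B$ is the product of the $\pi_{B(j)}$. Let $B'$ consist of the chosen sites and their neighbors. It suffices to compare the laws of the labels on $B'$.

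Draw labelings $\ell$ for $\pi_U$ and $\ell'$ for $\pi_B$ independently. In the union of their supports, let $K$ be the union of the components that meet $B'$. Call the pair *good* if $K$ lies within distance $R-1$ of the chosen sites and $\ell$ has at most $J/4$ nonzero labels outside $B$.

Exchanging $\ell$ and $\ell'$ on $K$ is an involution on good pairs. It preserves probability, because components inside $K$ have the same weight in both systems. It exchanges the labels on $B'$. So the distance is at most the probability that the pair is not good.

By (11), $|\ell|>J/4$ with probability at most $2^J(2\eta)^{J/4}\le2^{-J}$.

If $K$ reaches too far, there is a path of $R$ sites starting in $B'$, at least half of which lie in one of the two supports. Let $S$ be the union of the components of that support which meet the path. Together, $S$ and the path form a connected set of some size $u\ge R$, and $|S|\ge u/2$. By (11), this has probability at most
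$$2|B'|\sum_{u\ge R}(ed_0)^u2^u(2\eta)^{u/2}\le4|B'|\vartheta^R.\qquad\square$$

We now choose $\eta$. Both $k$ and $R$ are of order $\ln m$, with constants independent of $\eta$. So for small enough $\eta$ and all large $m$,
$$2\omega q_0^{-2k}\le\xi_k.\tag{12}$$
We also require $\eta\le q_0\,\eta_1(d_0+1,1/2)$. Finally, by (11) we may require that each site has a nonzero label with probability at most $\theta_0$ under every $\pi_U$.

The large gadget is then a $(k,\xi_k,\theta_0)$-gadget. Indeed, exactly $J/2$ copies have phase 1 with probability at most $2^{-J}$. By the automorphism, both phases therefore have probability at least $1/3$.

For phase 0, apply Lemma 7 to the ports to obtain the product law $Q^0$. A spare terminal at a site with label 0 has marginal exactly $q^-$ if it is even and $q^+$ if it is odd. So the marginals of $Q^0$ are correct to within $\theta_0$, and $Q^0(t)\ge q_0^{2k}$ for all $t$. Now (12) turns the additive error into a relative error of at most $\xi_k$. Phase 1 follows from the automorphism, with additive error at most $\omega+2^{-J}\le2\omega$.

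### 5.2 Coalescence

Let $G=G_r(\varphi)$ be built from the large gadget. Then $m\le n=O(m^{1+\delta/2})$. If $\varphi$ is satisfiable, Lemma 6 gives $\tau\ge e^m\ge\exp(n^{1-\delta})$.

Suppose from now on that $\varphi$ is unsatisfiable. By Lemma 6, $t_0=\tau(m^{-9})$ is $e^{O(J)}$. By (10), all large gadgets have phase 0 with $\pi$-probability $1-O(m^{-9})$.

We cover $G$ by two kinds of bipartite subgraph. Call a site $j$ of a large gadget *far* if its distance from every port is at least $2R+2$. The first kind is $G_{B(j)}$, for $j$ far.

For the second kind, take $G_U$, where $U$ is the ball of radius $5R$ about a port. If the port's terminal is deleted in $G$, delete it here too. If it is bridged to another port, join the two graphs $G_U$ by that bridge. Call the result a *patch*. A patch is bipartite, since joining two bipartite graphs by one edge creates no cycle. Its *collar* consists of the sites at distance $3R$ or $3R+1$ from the port of their ball. Collar sites are far.

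The stationary laws of these subgraphs nearly agree with $\pi$. Let $j$ be far. Apply Lemma 7 to $j$ together with the ports, and use (12). Given phase 0 and any coloring of the terminals of its large gadget, the law of copy $j$ is within $m^{-20}$ of its law under $\pi_{B(j)}$. The rest of $G$ interacts with this large gadget only through those terminals. So the laws of copy $j$ under $\pi$ and $\pi_{B(j)}$ differ by $O(m^{-9})$.

The same conclusion holds for a collar site $j$ under the stationary law of its patch. To see this, apply Lemma 7 in $G_U$ to $j$ and the port.

The chains on these subgraphs are also fast. Each subgraph is a network of constant size gadgets, on a graph of degree at most $d_0+1$, with a $(1/2,\eta/q_0)$-erodible phase weight. So Lemma 5 applies with constant $M$.

Put $L=m^2$. In $L$ steps of $G$, a subgraph with $n'$ nodes receives at least $n'\sqrt m$ updates, except with probability $e^{-\Omega(\sqrt m)}$. Thus, after $L$ or more steps, each of these chains is within $e^{-\Omega(\sqrt m)}$ of stationarity from every start.

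Run the following chains with the same updates.

- $X_t$ is the chain on $G$, started at time 0 from an arbitrary state.
- $V^j_t$ is the chain on $G_{B(j)}$ for a far site $j$, started at time $t_0$ with exactly the odd nodes colored 1.
- $Z^P_t$ is the chain on a patch $P$, started at time $t_0$ from the empty set.

By Lemma 1, $V^j_t\preceq X_t$ for all $t\ge t_0$. Likewise $V^j_t\preceq Z^P_t$ when $j$ is in the collar of $P$.

Two ordered bits differ with probability equal to the difference of their means. Let $t$ lie in the window $[t_0+L,t_0+2L]$. Then $X_t$ differs from $V^j_t$ at a given node of copy $j$ with probability $O(m^{-9})$. The same holds for $Z^P_t$ when $j$ is in its collar. There are $O(Ln)=O(m^4)$ such events.

Applying the same observation to the top and bottom states of a patch shows that its complete coupling coalesces within the window, except with probability $e^{-\Omega(\sqrt m)}$. So with probability $1-o(1)$, uniformly in $X_0$, all of the following hold.

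1. Throughout the window, $X_t=V^j_t$ on every far copy $j$.
2. Throughout the window, $X_t=Z^P_t$ on the collar of every patch $P$.
3. On every patch, the updates in the window send all states to a single state.

Fix a patch $P$. Its *inner part* consists of the copies at distance at most $3R+1$ from their port, and its *outer part* of those at distance at least $3R$. Let $\tilde X_t$ equal $X_t$ on the inner part and $Z^P_t$ on the outer part. By event 2, this is well defined throughout the window.

Each node lies on at most one bridge. So a node of $P$ and its neighbors in $P$ lie either all in the inner part or all in the outer part. In the first case, an update at that node acts on $\tilde X_t$ as it does on $X_t$. In the second case, it acts as it does on $Z^P_t$. Updates outside $P$ do not touch the inner part.

Hence $\tilde X_t$ is a trajectory of the chain on $P$. By event 3, it equals $Z^P_t$ at the end of the window.

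Every site is far or lies in the inner part of a patch. So $X_{t_0+2L}$ is determined by the chains $V^j$ and $Z^P$, which do not depend on $X_0$. It follows that any two starting states meet within $t_0+2L$ steps with probability at least $1/2$.

There are at most $2^n$ states. After $u$ such periods, the complete coupling has therefore failed to coalesce with probability at most $2^{n-u}$. Thus
$$T\le(n+2)(t_0+2L)=\exp\big(O(m^{\delta/2})\big)\le\exp(n^\delta),$$
which completes the proof of Theorem 2.

For Corollary 2, note that $n\le m^2$, so $n$ is bounded by a polynomial in $|\varphi|$ whose degree does not depend on $\delta$.

Given the sampler in part 1, the argument for Corollary 1 decides $\varphi$ in time $\exp(O(n^\delta))$. Given the test in part 2, run it with a large enough $t=\exp(O(n^\delta))$. It reports coalescence with probability at least $1/2$ if $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable, it does so with probability below $1/4$, since $P(F_t\text{ is constant})\ge1/4$ would imply $\tau\le5t$.

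In either case, taking $\delta$ small contradicts the assumption on 3SAT. This proves Corollary 2.
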